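\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Convergence Proof of the Newton Method\\ for $\ell_0$-Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Penalizing the number of non-zero entries is a direct way to obtain sparse solutions, but it makes the objective discontinuous. Zhou, Pan and Xiu showed that a Newton-type method for this problem, NL0R, nevertheless converges globally and quadratically. Their proof controls the line search along the whole sequence, for two kinds of direction and two kinds of update of the working set. In this paper, we prove their theorem by examining the line search only near the given accumulation point, where the direction is always the Newton direction. Elsewhere it is enough that the function values do not increase. After two short lemmas, a single induction gives convergence of the whole sequence, identification of the working set, unit step sizes and the quadratic rate. The parameter ranges and the rate constant are the original ones, and the only outside tool is Taylor's formula.

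\vspace{3mm}
\noindent{\bf Keywords:} $\ell_0$-regularized optimization, Newton method, Armijo line search, global and quadratic convergence

\vspace{3mm}
\noindent{\bf Mathematical Subject Classification:} 65K05 $\cdot$ 90C26 $\cdot$ 49M15
\end{abstract}

\section{Introduction}
\noindent Many models in signal recovery and statistical learning ask for a vector that fits the data and has few non-zero entries. One way to balance the two demands is the $\ell_0$-regularized problem
\begin{equation}\label{P}
\min_{x\in\R^n}~ f(x)+\lambda\|x\|_0 .
\end{equation}
Here $\lambda>0$, $\|x\|_0$ is the number of non-zero entries of $x$, and $f$ is a $C^2$ function on $\R^n$ that is bounded below. Our subject is the convergence theorem of Zhou, Pan and Xiu \cite[Theorem 3.2]{ZPX} for their method NL0R. Results in \cite{ZPX} are cited by their numbers in the arXiv version.

\subsection{Selective Literature Review}
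\noindent We mention only the work that bears on the proof of this theorem.

{\bf (a) NL0R and its relatives.} The method is closely related to Newton hard-thresholding pursuit \cite[NHTP]{ZXQ}, which treats a sparsity constraint. It selects a working set by thresholding, sets the other coordinates to zero, and searches along a Newton or gradient direction on the working set. The analysis in \cite{ZPX} first proves a uniform descent inequality and a uniform lower bound on the step sizes. Each takes four cases, according to the type of direction and to whether the working set changes. It then shows that the steps vanish and that the working set is eventually constant. Convergence of the whole sequence is obtained from an isolation argument and \cite[Lemma 4.10]{MS}, and unit step sizes from \cite[Theorem 3.3]{F}. Ye and Li adapt this analysis to box constraints \cite{YL1} and follow the same route for a block-diagonal variant \cite{YL2}. We know of no shorter proof for NL0R.

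{\bf (b) Methods with a proximal step.} Iterative hard thresholding \cite{BD} takes proximal gradient steps on \eqref{P}. Such steps are combined with subspace Newton steps for $\ell_q$ penalties by Wu, Pan and Yang \cite{WPY} for $0<q<1$, and by Zhou, Xiu, Wang and Peng \cite{ZXWP} for $0\le q<1$. In those methods the proximal step supplies the descent. NL0R takes no such step, so their results do not cover it.

The difficulty particular to NL0R is that the discarded coordinates are set to zero however small the step size is. The resulting increase of $f$ has to be paid for by progress on the working set. How much of this accounting does the theorem really need?

\subsection{Contributions}
\noindent We show that a quantitative estimate is needed only in a small ball around the accumulation point $x^*$. The proof has three parts.
\begin{itemize}
\item[1)] Completing a square bounds the cost of the discarded coordinates, and shows that $f$ does not increase (Lemma \ref{lem1}). No other information is used outside the ball.
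\item[2)] Inside the ball the Newton direction is always accepted, and one computation, with no cases, gives sufficient decrease (Lemma \ref{lem2}).
\item[3)] Consequently, late iterates in the ball keep their working set. One of them starts an ordinary Newton iteration on a subspace, which never leaves the ball (Theorem \ref{main}).
\end{itemize}
Thus we need no step size bound for gradient directions, no prior identification theorem, no optimality theory for \eqref{P}, and neither of the results from \cite{MS,F}. Working locally also covers the whole stated range of $\tau$, whereas the step size argument in \cite{ZPX} uses one of its bounds with a factor $2$ removed; see Remark \ref{rem-ls}.

Several ingredients are borrowed. The comparison of discarded indices with an entering index, the identity in \eqref{polar} and its use for the acceptance test, and the interval of trial step sizes come from \cite[Section 3]{ZPX}. The local Newton estimates are classical \cite[Chapter 3]{NW}, and trapping a descent method near an accumulation point is the idea of the capture theorem \cite[Section 1.2]{B}. Our contribution is the localization, which makes the rest of the earlier analysis unnecessary for this theorem.

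\subsection{Organization and Notation}
\noindent Section \ref{sec2} recalls the stationarity notion and the assumptions on $f$. Section \ref{sec3} states the algorithm, proves the theorem and comments on its hypotheses. Section \ref{sec4} concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\supp(x)$ for the set of indices with $x_i\ne0$, and $A\succeq A'$ when $A-A'$ is positive semidefinite. For $T\subseteq\{1,\dots,n\}$, the orthogonal projection $P_T$ keeps the coordinates in $T$ and sets the others to zero.

\section{Optimality}\label{sec2}
\subsection{$\tau$-stationary point}
\noindent Following \cite{BH,ZPX}, a point $x$ is $\tau$-stationary for \eqref{P} if it minimizes $z\mapsto\frac12\|z-x+\tau\nabla f(x)\|^2+\tau\lambda\|z\|_0$. Minimizing one coordinate at a time turns this into
\begin{equation}\label{stat}
\begin{cases}
\nabla_if(x)=0\ \text{ and }\ |x_i|\ge\sqrt{2\tau\lambda}, & i\in\supp(x),\\
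|\nabla_if(x)|\le\sqrt{2\lambda/\tau}, & i\notin\supp(x).
\end{cases}
\end{equation}
If $\nabla f(0)=0$, then NL0R returns $0$ without iterating. We therefore assume $\nabla f(0)\ne0$ and put
\[
\underline\lambda:=\min\left\{(\tau/2)|\nabla_if(0)|^2:\ \nabla_if(0)\ne0\right\}.
\]

\subsection{Smoothness and convexity}
\begin{definition}\label{def}
The function $f$ is \emph{strongly smooth} with constant $L>0$ if $\nabla f$ is $L$-Lipschitz, that is, $\|\nabla^2f(x)\|\le L$ for all $x$. It is \emph{locally strongly convex} with constant $\ell_*>0$ around $x^*$ if $\nabla^2f(x)\succeq\ell_*I$ for all $x$ near $x^*$.
\end{definition}
\noindent These are the forms in which \cite{ZPX} uses the two assumptions; see (2.6), (3.16) and part 2) of the proof of Theorem 3.2 there. Definition 2.1 of \cite{ZPX} is worded more weakly, and we discuss the difference in Section \ref{hyp}. Strong smoothness and Taylor's formula give
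\begin{equation}\label{upper}
f(z)\le f(x)+\ip{\nabla f(x)}{z-x}+(L/2)\|z-x\|^2\qquad\text{for all }x,z\in\R^n.
\end{equation}

\section{Newton Method}\label{sec3}
\subsection{The algorithm}
\noindent Algorithm \ref{alg} is \cite[Algorithm 1]{ZPX}, written with projections in place of sub-vectors and run without a halting test. We set $g^k:=\nabla f(x^k)$ and let $H_k:=\nabla^2f(x^k)$ be the full Hessian.

\begin{algorithm}[H]
\caption{NL0R}\label{alg}
Choose $\tau>0$, $\delta>0$, $\lambda\in(0,\underline\lambda)$, $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $x^0\in\R^n$. Put $T_{-1}=\emptyset$. For $k=0,1,2,\dots$ do the following.

\medskip
{\bf Step 1.} Compute $\widetilde T_k=\{i:|x_i^k-\tau g_i^k|\ge\sqrt{2\tau\lambda}\}$. Put $T_k=T_{k-1}$ if $\widetilde T_k\subseteq T_{k-1}$, and $T_k=\widetilde T_k$ if not. Write $P_k:=P_{T_k}$, and let $u^k:=x^k-P_kx^k$ be the discarded part of $x^k$.

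\medskip
{\bf Step 2.} The direction is $d^k=p^k-u^k$ with $\supp(p^k)\subseteq T_k$. If the Newton equation
\begin{equation}\label{newton}
P_k(g^k+H_kd^k)=0
\end{equation}
can be solved for $p^k$, and the solution passes the test
\begin{equation}\label{test}
\ip{g^k}{p^k}\le-\delta\|d^k\|^2+\|u^k\|^2/(4\tau),
\end{equation}
accept it (Newton direction). If not, take $p^k=-P_kg^k$ (gradient direction).

\medskip
{\bf Step 3.} Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which
\begin{equation}\label{armijo}
f(x^k+\alpha p^k-u^k)\le f(x^k)+\sigma\alpha\ip{g^k}{d^k},
\end{equation}
and put $x^{k+1}=x^k+\alpha_kp^k-u^k$.
\end{algorithm}

\noindent When discussing one iteration we drop the index $k$ from $x,g,H,P,p,u,d$. The vectors $p$ and $u$ are orthogonal, and $\supp(x^k)\subseteq T_{k-1}$ for $k\ge1$. For $\kappa>0$, define
\[
D_\kappa:=\kappa\|u\|^2-\ip gp,\qquad E_\kappa:=\kappa\|u\|^2-\ip gu,\qquad\text{so that}\qquad \ip gd=E_\kappa-D_\kappa .
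\]
Here $D_\kappa$ measures the progress on the working set, and $E_\kappa$ the cost of discarding $u$. The test \eqref{test} reads $D_{1/(4\tau)}\ge\delta\|d\|^2$.

\subsection{Global and quadratic convergence}\label{conv}
\noindent In this subsection $f$ is strongly smooth with constant $L$, $0<\delta<\min\{1,L\}$ and $0<\tau<\ot$, where, as in \cite[(3.14)]{ZPX},
\begin{equation}\label{bars}
\oa:=\min\left\{\frac{1-2\sigma}{L/\delta-\sigma},\ \frac{2(1-\sigma)\delta}{L},\ 1\right\},\qquad
\ot:=\min\left\{\frac{2\oa\delta\beta}{nL^2},\ \frac{\oa\beta}{n},\ \frac1{4L}\right\}.
\end{equation}
The first entry of $\oa$ gives
\begin{equation}\label{alpha}
L\alpha/\delta\le1-2\sigma+\sigma\alpha\qquad\text{for }0<\alpha\le\oa.
\end{equation}
In particular $L\oa\le\delta<1$, and so $n\tau L\le\oa L<1$. Also, by \eqref{newton}, every Newton direction satisfies
\begin{equation}\label{Pg}
\|Pg\|=\|PHd\|\le L\|d\|.
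\end{equation}
The first lemma is all that we need to know about a general iteration.

\begin{lemma}[Cost of discarding and monotonicity]\label{lem1}
The following hold for every $k\ge1$.
\begin{itemize}
\item[{\rm 1)}] Either $T_k=T_{k-1}$ and $u=0$, or $\|Pg\|\ge\sqrt{2\lambda/\tau}$.
\item[{\rm 2)}] $\displaystyle E_\kappa\le\frac{(n-1)\tau}{4(1-\kappa\tau)}\|Pg\|^2$ whenever $0<\kappa<1/\tau$.
\item[{\rm 3)}] $f(x^{k+1})\le f(x^k)$.
\end{itemize}
\end{lemma}
\begin{proof}
1) and 2) If $T_k=T_{k-1}$, then $u=0$ and $E_\kappa=0$. Otherwise $T_k=\widetilde T_k$ contains an index $i\notin T_{k-1}$, and $x_i=0$. With $z:=x-\tau g$, each of the at most $n-1$ indices $j\notin T_k$ satisfies
\[
|z_j|<\sqrt{2\tau\lambda},\qquad\text{while}\qquad \sqrt{2\tau\lambda}\le|z_i|=\tau|g_i|\le\tau\|Pg\|.
\]
This proves 1). Completing the square proves 2):
\[
\tau E_\kappa=\sum_{j\notin T_k}\left[z_jx_j-(1-\kappa\tau)x_j^2\right]\le\sum_{j\notin T_k}\frac{z_j^2}{4(1-\kappa\tau)}\le\frac{(n-1)\tau^2}{4(1-\kappa\tau)}\|Pg\|^2 .
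\]

3) Take $\kappa=1/(4\tau)$, so that $E_\kappa\le(n\tau/3)\|Pg\|^2$ by 2). A gradient direction has $D_\kappa\ge\|Pg\|^2$. A Newton direction has $D_\kappa\ge(\delta/L^2)\|Pg\|^2$ by \eqref{test} and \eqref{Pg}. Since $n\tau\le\min\{1,2\delta/L^2\}$, we get $\ip gd=E_\kappa-D_\kappa\le0$, and \eqref{armijo} gives the claim.
\end{proof}

\noindent The second lemma treats the iterations at which the curvature is positive. It does not matter whether the working set changes.

\begin{lemma}[Decrease under positive curvature]\label{lem2}
Let $k\ge1$ and $H_k\succeq\delta I$. Then the Newton direction is accepted, and
\[
f(x^{k+1})\le f(x^k)-(\sigma\beta\oa\delta/2)\|d^k\|^2 .
\]
\end{lemma}
\begin{proof}
As $H$ is positive definite, \eqref{newton} has a unique solution. Using $u=p-d$, $\|p\|^2=\|d\|^2-\|u\|^2$ and $\delta I\preceq H\preceq LI$, we find
\begin{equation}\label{polar}
-2\ip gp\overset{\eqref{newton}}{=}2\ip{Hd}{p}=\ip{Hd}{d}+\ip{Hp}{p}-\ip{Hu}{u}\ge2\delta\|d\|^2-2L\|u\|^2 .
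\end{equation}
That is, $D_L\ge\delta\|d\|^2$. Since $L\le1/(4\tau)$, the test \eqref{test} is passed. Next, $n\tau L<1$ means $n-1<n(1-\tau L)$, so Lemma \ref{lem1} 2) yields
\[
E_L\le\frac{n\tau}{4}\|Pg\|^2\overset{\eqref{Pg}}{\le}\frac{n\tau L^2}{4}\|d\|^2\overset{\eqref{bars}}{\le}\frac{\beta\oa\delta}{2}\|d\|^2 .
\]
Hence, with $\kappa=L$,
\begin{equation}\label{key}
\kappa\ge L,\qquad D_\kappa\ge\delta\|d\|^2,\qquad E_\kappa\le\beta\oa D_\kappa/2 .
\end{equation}
The rest of the proof uses only \eqref{key}. Let $\alpha\in[\beta\oa,\oa]$. The trial step $\alpha p-u=\alpha d-(1-\alpha)u$ has squared length $\alpha^2\|d\|^2+(1-\alpha^2)\|u\|^2\le\alpha^2\|d\|^2+2(1-\alpha)\|u\|^2$. Therefore
\begin{eqnarray*}
&&f(x+\alpha p-u)-f(x)-\sigma\alpha\ip gd\\
&\overset{\eqref{upper},\eqref{key}}{\le}&(1-\sigma)\alpha(E_\kappa-D_\kappa)+(1-\alpha)E_\kappa+\frac{L\alpha^2}{2\delta}D_\kappa\\
&\overset{\eqref{alpha}}{\le}&(1-\sigma\alpha)\left(E_\kappa-\alpha D_\kappa/2\right)\ \overset{\eqref{key}}{\le}\ 0 .
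\end{eqnarray*}
The interval $[\beta\oa,\oa]$ contains one of $1,\beta,\beta^2,\dots$, so $\alpha_k\ge\beta\oa$. Finally, \eqref{key} gives $\ip gd\le-D_\kappa/2\le-\delta\|d\|^2/2$, and the claim follows from \eqref{armijo}.
\end{proof}

\noindent We can now prove \cite[Theorem 3.2]{ZPX}.

\begin{theorem}[Global and quadratic convergence]\label{main}
Let $x^*$ be an accumulation point of a sequence $\{x^k\}$ generated by NL0R. Assume that $f$ is strongly smooth with constant $L$ and locally strongly convex with constant $\ell_*$ around $x^*$, and that $0<\tau<\ot$ and $0<\delta<\min\{1,\ell_*\}$. Then:
\begin{itemize}
\item[{\rm 1)}] $x^k\to x^*$.
\item[{\rm 2)}] For all large $k$, the Newton direction is accepted, $\alpha_k=1$, and $T_k$ equals a fixed set $T$.
\item[{\rm 3)}] If $\nabla^2f$ is Lipschitz with constant $M_*$ near $x^*$, then for all large $k$,
\[
\|x^{k+1}-x^*\|\le\frac{M_*}{2\ell_*}\|x^k-x^*\|^2 .
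\]
\end{itemize}
\end{theorem}
\begin{proof}
The lemmas apply because $\delta<\ell_*\le L$. Choose a ball $B$ centred at $x^*$ such that
\begin{equation}\label{ball}
\nabla^2f(y)\succeq\ell_*I,\qquad\|\nabla^2f(y)-\nabla^2f(z)\|\le(1/2-\sigma)\ell_*\qquad\text{for all }y,z\in B,
\end{equation}
and let $K$ be the infinite set of $k\ge1$ with $x^k\in B$. The values $f(x^k)$ are bounded below, so they converge by Lemma \ref{lem1} 3). By Lemma \ref{lem2}, $d^k$ is the Newton direction for every $k\in K$, and $d^k\to0$ along $K$. Then $P_kg^k\to0$ along $K$ by \eqref{Pg}, and Lemma \ref{lem1} 1) provides $k_0$ such that
\begin{equation}\label{frozen}
T_k=T_{k-1}\quad\text{and}\quad u^k=0\qquad\text{for all }k\in K\text{ with }k\ge k_0 .
\end{equation}
There are finitely many index sets, so $T_k$ equals a fixed set $T$ along some subsequence converging to $x^*$. Passing to the limit along it gives
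\begin{equation}\label{limit}
P_Tx^*=x^*,\qquad P_T\nabla f(x^*)=0 .
\end{equation}

Call $k$ \emph{good} if $k\in K$, $k\ge k_0$ and $T_k=T$. The subsequence shows that good indices exist. Let $k$ be good and put $e:=x^k-x^*$. Since $u=0$, both $d$ and $e$ are supported in $T$. By \eqref{newton} and \eqref{limit},
\[
PH(e+d)=P\left[He-g+\nabla f(x^*)\right]=P\int_0^1\left[H-\nabla^2f(x^*+te)\right]e\,{\rm d}t .
\]
Taking the inner product with $e+d$ and using $H\succeq\ell_*I$, we obtain
\begin{equation}\label{contract}
\|e+d\|\le\frac{\|e\|}{\ell_*}\int_0^1\|H-\nabla^2f(x^*+te)\|\,{\rm d}t\overset{\eqref{ball}}{\le}\frac{\|e\|}{2}.
\end{equation}
In particular $x+d\in B$. Moreover, $-\ip gd=\ip{Hd}{d}\ge\ell_*\|d\|^2$ by \eqref{newton}. Taylor's formula and \eqref{ball} now give
\[
f(x+d)-f(x)\le\ip gd+\tfrac12\ip{Hd}{d}+\left(\tfrac12-\sigma\right)\ell_*\|d\|^2\le\sigma\ip gd .
\]
Thus $\alpha_k=1$ and $x^{k+1}=x+d\in B$. By \eqref{frozen}, $T_{k+1}=T_k=T$, so $k+1$ is good.

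By induction all large $k$ are good, which proves 2). For these $k$ we have $x^{k+1}-x^*=e+d$, so \eqref{contract} proves 1). Under the hypothesis of 3), the integral in \eqref{contract} is at most $\int_0^1M_*(1-t)\|e\|\,{\rm d}t=M_*\|e\|/2$ for large $k$, which proves 3).
\end{proof}

\noindent Stationarity of the limit was not needed above, and it follows at once.

\begin{corollary}[Stationarity of the limit]
In Theorem \ref{main}, $x^*\ne0$, and $x^*$ is $\tau_*$-stationary for every $\tau_*\in(0,\tau]$ with $2\tau_*\lambda\le\min_{i\in\supp(x^*)}|x_i^*|^2$.
\end{corollary}
\begin{proof}
For large $k$ we have $T_k=T_{k-1}=T$, so $\widetilde T_k\subseteq T$ by Step 1. Hence $x_j^k=0$ and $|g_j^k|<\sqrt{2\lambda/\tau}$ for $j\notin T$. Together with \eqref{limit}, this shows that $\nabla f(x^*)$ vanishes on $\supp(x^*)$ and that $|\nabla_jf(x^*)|\le\sqrt{2\lambda/\tau}$ for all $j$. The last bound fails at the origin because $\lambda<\underline\lambda$. So $x^*\ne0$, and \eqref{stat} holds with $\tau_*$ in place of $\tau$.
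\end{proof}

\subsection{Remarks on the hypotheses}\label{hyp}
\noindent Nothing in this subsection is used in the proof of Theorem \ref{main}.

\begin{remark}[Termination of the line search]\label{rem-ls}
Theorem \ref{main}, like the original, starts from a generated sequence. That Step 3 terminates is a separate statement, \cite[Lemma 3.3]{ZPX}. Its proof uses $n\tau L^2\le\beta\oa\delta$, although \eqref{bars} provides only $n\tau L^2<2\beta\oa\delta$. It also uses $\supp(x^k)\subseteq T_{k-1}$, which for $k=0$ means $x^0=0$.

Our computation recovers this as well. In the setting of Section \ref{conv}, suppose that $n\tau L^2\le\frac32\beta\oa\delta$, and take $\kappa=1/(4\tau)\ge L$. Then $D_\kappa\ge\delta\|d\|^2$, by \eqref{test} for a Newton direction and by $D_\kappa=\kappa\|u\|^2+\|p\|^2$ for a gradient direction. The bounds in the proof of Lemma \ref{lem1} 3) give
\[
E_\kappa\le(n\tau/3)\max\{1,L^2/\delta\}D_\kappa\le\beta\oa D_\kappa/2 .
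\]
So \eqref{key} holds without any convexity. Hence Step 3 terminates with $\alpha_k\ge\beta\oa$ for all $k\ge1$, and also for $k=0$ if $x^0=0$. Theorem \ref{main} itself needs neither this extra bound on $\tau$ nor any condition on $x^0$.
\end{remark}

\begin{remark}[Local strong convexity]
The constant $M_*/(2\ell_*)$ is derived, here and in \cite{ZPX}, from the lower bound $\ell_*$ on the Hessian at the iterates. If one assumes only that $f(z)\ge f(x^*)+\ip{\nabla f(x^*)}{z-x^*}+(\ell_*/2)\|z-x^*\|^2$ for $z$ near $x^*$, then $\nabla^2f(x^*)\succeq\ell_*I$. By continuity, Theorem \ref{main} then applies with any $\ell\in(\delta,\ell_*)$ in place of $\ell_*$. Claims 1) and 2) are unchanged, and 3) holds with any constant larger than $M_*/(2\ell_*)$.
\end{remark}

\noindent Strong smoothness is introduced in \cite{ZPX} through \eqref{upper}, and the Lipschitz bound on $\nabla f$ is then used as a consequence. The two are equivalent for convex $f$, but not in general. The next example shows that the theorem is false under \eqref{upper} alone, so the Lipschitz bound has to be counted among its hypotheses.

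\begin{example}
Let $n=2$, $L=\ell_*=1$, $\delta=\beta=1/2$ and $\sigma=1/4$, so that $\ot=1/14$. Take $\tau=1/20$ and $\lambda=810$, so that $\sqrt{2\tau\lambda}=9$. Let $h$ be a convex $C^2$ function on $\R$ with bounded derivative, vanishing on $(-\infty,-1]$, with $h'(0)=20$ and $h''(0)=194/170$. Then $0\le h(0)\le20$. Put
\[
f(x):=\tfrac12(x_1-7)^2+\tfrac12(x_2-7)^2-h(x_1-10x_2-7)-h(x_2-10x_1-7)-h(-10x_1-10x_2).
\]
This function is bounded below, and it satisfies \eqref{upper} because $\nabla^2f\preceq I$. Also $\nabla f(0)=(193,193)$, so $\lambda<\underline\lambda$.

At $x^0=(7,0)$ we have $g=(-20,193)$ and $x-\tau g=(8,-9.65)$, so $T_0=\{2\}$. The Newton direction is $d=(-7,1)$, and \eqref{test} reads $193\le220$. The unit step is accepted because $f(0,1)-f(7,0)=18+h(0)\le333/4=\sigma\ip gd$.

At $x^1=(0,1)$ we have $g=(-7,-6)$, $H=I$ and $\widetilde T_1=\emptyset$, so $T_1=\{2\}$. The Newton direction $d=(0,6)$ passes \eqref{test}, and the unit step is accepted because $f(0,7)-f(0,1)=-18-h(0)\le-9$.

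By symmetry the iterates cycle through $(7,0)$, $(0,1)$, $(0,7)$, $(1,0)$. They do not converge, although $\nabla^2f=I$ near the accumulation point $(0,1)$.
\end{example}

\section{Conclusion}\label{sec4}
\noindent The global and quadratic convergence of NL0R depends on the distant iterations only through the monotonicity of $f$. Near an accumulation point with positive curvature, each change of the working set lowers $f$ by at least a fixed amount, so such changes stop. From then on NL0R is the classical Newton method on a subspace, and one contraction estimate gives both the convergence of the sequence and its rate.

\end{document}
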